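\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\lin}{\operatorname{lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}

\title{Accelerated Gradient Boosting by Completing a Square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Accelerated Gradient Boosting Machine (AGBM) of \citet{lu2020} reduces a smooth convex training loss at the rate $O(1/m^2)$ using only weak learners. Its original analysis uses a potential that may increase, and needs a second argument to control the increases over the whole run. In this work, we give a one-page proof with a potential that never increases: at each iteration it drops by at least a perfect square. The proof covers a larger range of the momentum parameter. We also show that the constant it yields is optimal, which corrects a factor-of-four slip in the original statement.
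\end{abstract}

\section{Introduction}

The Gradient Boosting Machine (GBM) of \citet{friedman2001} builds a predictor by repeatedly fitting a weak learner to the negative gradient of the loss. Adding Nesterov momentum is delicate, because the fitting errors build up in the momentum sequence. \citet{lu2020} resolved this with AGBM, which fits two learners per iteration. One is fitted to the pseudo-residual $r$. The other is fitted to a corrected residual $c$, which includes what earlier fits have missed. Their main result (Theorem 4.1 there) is an $O(1/m^2)$ rate whenever the momentum parameter satisfies $\gamma\le\Theta^4/(4+\Theta^2)$, where $\Theta$ measures the strength of the learners.

Their proof has six lemmas. It shows that the usual potential for accelerated methods decreases up to an error term, and then that the error terms have nonpositive partial sums. This takes two applications of Young's inequality, three auxiliary parameters, an unrolled recursion and a double geometric sum.

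Our contribution is \textbf{a proof that looks at a single iteration} and needs none of these devices. We add the squared norm of the outstanding fitting error to the potential, with coefficient one, and express the change of the potential in terms of the two vectors that AGBM fits. Up to a common factor, the first fit gains $(\Theta^2/\gamma)\|r\|^2$, the second gains $\Theta^2\|c\|^2$, and the only cost is $4\ip{r}{c}$. Completing the square finishes the proof (Section~\ref{sec:analysis}). It also explains the threshold $\gamma\approx\Theta^4/4$ as a discriminant condition.

The original statement needs two corrections. It omits convexity of the loss, which its proof uses. It also prints the bound as $\frac{1}{2\eta\gamma(M+1)^2}\|f^*(X)\|^2$, whereas its proof arrives at $\frac{\theta_{M-1}^2}{2\eta\gamma}\|f^*(X)\|^2$ with $\theta_{M-1}=\frac{2}{M+1}$, which is four times as large. We prove exactly the latter bound. Neither correction can be avoided: Section~\ref{sec:discussion} shows that the theorem is false without convexity, and false with any smaller constant.

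\medskip
\noindent\textbf{Related Literature.}

\smallskip
\noindent\textbf{Convergence Rates for Boosting}: \citet{lumazumder2020} introduced the quantity $\Theta$ and used it to prove an $O(1/m)$ rate for GBM. \citet{biau2019} proposed boosting with momentum but without error correction. \citet{zozoulenko2026} obtain an $O(1/m^2)$ rate for a different, Newton-type boosting method under a Lipschitz Hessian assumption. For AGBM itself, the only earlier proof we know is that of \citet{lu2020}. We keep two of its ingredients and derive both below: the standard estimate for the loss after one step, and the auxiliary sequence $\hat h^m$, which is our $h^m+e^m$.

\smallskip
\noindent\textbf{Accelerated Gradient Methods}: Acceleration is due to \citet{nesterov1983}. Analysing it through a weighted optimality gap plus a squared distance is classical; see \citet{tseng2008} and \citet{wilson2016}.

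\smallskip
\noindent\textbf{Error Feedback}: The corrected residual is a form of the error feedback used with compressed gradients \citep{seide2014,stich2018,karimireddy2019}, where $h^m+e^m$ is called a virtual iterate. The idea of putting the squared error into the potential comes from that literature. \citet{qian2020} do so for an accelerated variance-reduced method on strongly convex problems, with a weight that depends on the compressor and separate lemmas for the error recursion. \citet{thomsen2025} find the optimal quadratic potential for unaccelerated error feedback. \citet{gao2025} analyse another accelerated method for convex problems by bounding the accumulated errors separately. What we add is that for AGBM unit weight suffices, and that in the variables $(r,c)$ the whole error analysis reduces to one square.

\section{Gradient Boosting Setting}

Let $(x_i,y_i)$, $i=1,\dots,n$, be the training data. Only predictions on these data matter, so we identify a function $f$ with the vector $f(X)=(f(x_i))_i\in\RR^n$ and use the Euclidean norm and inner product. The weak learners then form a set $\BB\subseteq\RR^n$ with linear span $\lin(\BB)$. The training loss is
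\[
L(f)=\sum_{i=1}^n\ell(y_i,f(x_i)).
\]
A \emph{best fit} to $v\in\RR^n$ is a minimizer of $\|v-b\|$ over $b\in\BB$. As in \citet{lu2020}, we assume that $\BB$ is closed under multiplication by positive scalars, that best fits exist, and that $L$ has a minimizer $f^*$ over $\lin(\BB)$.

\section{Accelerated Gradient Boosting Machine (AGBM)}

AGBM has a step-size $\eta>0$ and a momentum parameter $\gamma\in(0,1]$. It starts from $h^0=f^0\in\lin(\BB)$, by default $f^0=0$. With
\[
\theta_m=\frac{2}{m+2},\qquad \alpha_m=\frac{\eta\gamma}{\theta_m},
\]
iteration $m=0,1,\dots$ consists of the following steps.
\begin{enumerate}
\item Set $g^m=(1-\theta_m)f^m+\theta_mh^m$ and $r^m=-\nabla L(g^m)$.
\item Find a best fit $b_1^m$ to $r^m$, and set $f^{m+1}=g^m+\eta b_1^m$.
\item Set $c^m=r^m+\frac{m+1}{m+2}\,(c^{m-1}-b_2^{m-1})$, or $c^0=r^0$ if $m=0$.
\item Find a best fit $b_2^m$ to $c^m$, and set $h^{m+1}=h^m+\alpha_mb_2^m$.
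\end{enumerate}
The output after $M$ iterations is $f^M$.

\section{Convergence Analysis of AGBM}\label{sec:analysis}

We recall two definitions, and then state and prove the rate.

\subsection{Assumptions}

\begin{mydef}
The loss $\ell$ is \emph{$\sigma$-smooth} if it is differentiable in its second argument and
$\ell(y,t+s)\le\ell(y,t)+s\,\partial_t\ell(y,t)+\frac{\sigma}{2}s^2$ for all $y,t,s$. Convexity of $\ell$ also refers to the second argument.
\end{mydef}

\begin{mydef}
The \emph{Minimal Cosine Angle} of $\BB$ is
$\Theta=\min_{v\ne0}\max_{b\in\BB\setminus\{0\}}\cos(v,b)$. We assume $\Theta>0$.
\end{mydef}

Given $v\neq0$, we can rescale a learner to get $b'\in\BB$ with $\|b'\|=\Theta\|v\|$ and $\ip{v}{b'}\ge\Theta^2\|v\|^2$. Expanding $\|v-b'\|^2$ shows that a best fit $b$ to $v$ satisfies
\begin{equation}\label{eq:fit}
\|v-b\|^2\le(1-\Theta^2)\|v\|^2 .
\end{equation}
This also holds for $v=0$, since $\BB$ contains arbitrarily short vectors.

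\subsection{Computational Guarantees}

The range of $\gamma$ in the following theorem contains the original range $\gamma\le\Theta^4/(4+\Theta^2)$.

\begin{thm}\label{thm:main}
Let $\ell$ be convex and $\sigma$-smooth. If $\eta\le1/\sigma$ and $\gamma\le\Theta^4/(4-2\Theta^2)$, then AGBM satisfies, for every $M\ge0$,
\[
L(f^M)-L(f^*)\le\frac{2\,\|f^0-f^*\|^2}{\eta\gamma(M+1)^2}.
\]
\end{thm}

\begin{proof}
Let $\Delta_m=L(f^m)-L(f^*)\ge0$, and let $e^m=\alpha_m(c^m-r^m)$ be the outstanding fitting error. Then $e^0=0$. Since $\alpha_m/\alpha_{m+1}=\frac{m+2}{m+3}$, steps 3 and 4 give
\begin{equation}\label{eq:e}
e^{m+1}=\alpha_m(c^m-b_2^m),\qquad h^{m+1}+e^{m+1}=h^m+\alpha_mc^m .
\end{equation}
Put $A_0=0$ and $A_m=\eta\gamma(m+1)^2/2$ for $m\ge1$. We show that
\[
V_m=A_m\Delta_m+\|h^m+e^m-f^*\|^2+\|e^m\|^2
\]
is nonincreasing. Fix $m$, drop that index from $\theta,\alpha,g,r,c,b_1,b_2$, and write $d=h^m-f^*$.

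Smoothness, $\eta\sigma\le1$ and \eqref{eq:fit} give
\[
L(f^{m+1})-L(g)\le-\eta\ip{r}{b_1}+\tfrac{\eta}{2}\|b_1\|^2
=\tfrac{\eta}{2}\big(\|r-b_1\|^2-\|r\|^2\big)\le-\tfrac{\eta}{2}\Theta^2\|r\|^2 .
\]
Since $g-\theta d=(1-\theta)f^m+\theta f^*$, convexity gives
\[
L(g)+\theta\ip{r}{d}\le L(g-\theta d)\le L(f^*)+(1-\theta)\Delta_m .
\]
Add these two inequalities and multiply by $A_{m+1}$, which equals both $2\alpha/\theta$ and $2\alpha^2/(\eta\gamma)$. As $(1-\theta)A_{m+1}=\eta\gamma\,m(m+2)/2\le A_m$, the first term of $V_m$ changes by
\begin{equation}\label{eq:one}
A_{m+1}\Delta_{m+1}-A_m\Delta_m\le-2\alpha\ip{r}{d}-\alpha^2\,\frac{\Theta^2}{\gamma}\|r\|^2 .
\end{equation}
By \eqref{eq:e} and \eqref{eq:fit}, the second and third terms change by
\begin{align}
\|d+\alpha c\|^2-\|d+\alpha(c-r)\|^2&=2\alpha\ip{r}{d}+\alpha^2\big(2\ip{r}{c}-\|r\|^2\big),\label{eq:two}\\
\alpha^2\|c-b_2\|^2-\alpha^2\|c-r\|^2&\le\alpha^2\big(2\ip{r}{c}-\|r\|^2-\Theta^2\|c\|^2\big).\label{eq:three}
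\end{align}
The condition on $\gamma$ says that $2+\Theta^2/\gamma\ge4/\Theta^2$. Adding \eqref{eq:one}--\eqref{eq:three} therefore yields
\begin{equation}\label{eq:square}
V_{m+1}-V_m\le-\alpha^2\Big[\Big(2+\frac{\Theta^2}{\gamma}\Big)\|r\|^2-4\ip{r}{c}+\Theta^2\|c\|^2\Big]
\le-\alpha^2\Big\|\frac{2}{\Theta}\,r-\Theta c\Big\|^2\le0 .
\end{equation}
Hence $A_M\Delta_M\le V_M\le V_0=\|f^0-f^*\|^2$, which is the claim for $M\ge1$. For $M=0$, optimality of $f^*$ gives $\ip{\nabla L(f^*)}{f^0-f^*}=0$, so $\Delta_0\le\frac{\sigma}{2}\|f^0-f^*\|^2$ by smoothness, and $\sigma\le1/(\eta\gamma)$.
\end{proof}

\begin{rem}
The proof uses nothing about the fits except \eqref{eq:fit}. It therefore applies unchanged to any approximate fitting routine that satisfies \eqref{eq:fit} for some $\Theta\in(0,1]$.
\end{rem}

\section{Additional Discussions}\label{sec:discussion}

The proof above is complete and does not depend on this section. Here we examine the constant and the hypotheses of the theorem.

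\subsection{Optimality of the Constant}

The constant $2$ cannot be lowered for any $\eta$ and $\gamma$, and for any learner class that contains the constant functions, as regression trees do.

\begin{prop}\label{prop:sharp}
Suppose that $\BB$ contains the constant functions. Fix $\eta>0$ and $\gamma\in(0,1]$, and let $f^0=0$. There is a convex $(1/\eta)$-smooth loss and, for each $M\ge1$, a choice of labels such that $f^*\neq0$ and
\[
L(f^M)-L(f^*)=\frac{\kappa_M\,\|f^*\|^2}{\eta\gamma(M+1)^2},\qquad\text{where }\lim_{M\to\infty}\kappa_M=2 .
\]
\end{prop}

\begin{proof}
We use the Huber function, a standard worst case for gradient methods \citep{drori2014}. Let $H(t)=t^2/2$ for $|t|\le1$ and $H(t)=|t|-\frac12$ otherwise, and put $\ell(y,t)=H(t-y)/\eta$. Define $\phi_0=\psi_0=0$ and, for $m\ge1$,
\[
\phi_m=\frac{m+2}{3}+\frac{\gamma(m-1)(3m+10)}{24},\qquad\psi_m=\frac{\gamma m(m+3)}{4}.
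\]
The sequence $\phi_m$ is increasing with $\phi_1=1$, and substitution shows that
\begin{equation}\label{eq:rec}
\phi_{m+1}=(1-\theta_m)\phi_m+\theta_m\psi_m+1,\qquad\psi_{m+1}=\psi_m+\gamma/\theta_m\qquad(m\ge0).
\end{equation}
Give every sample the label $2\phi_M$, and let $\one$ be the all-ones vector. We claim that $f^m=\phi_m\one$ and $h^m=\psi_m\one$ for $m\le M$, and that all fits before iteration $m$ are exact. This is true for $m=0$. If it holds for some $m<M$, then $g^m=(\phi_{m+1}-1)\one$ lies at least $1$ below the labels. So $r^m=c^m=\one/\eta$, both fits are exact, and \eqref{eq:rec} gives the claim for $m+1$.

Finally, $f^*=2\phi_M\one$, $L(f^*)=0$ and $L(f^M)=n(\phi_M-\frac12)/\eta$. Thus
\[
\kappa_M=\frac{\gamma(M+1)^2(\phi_M-\frac12)}{4\phi_M^2},
\]
which tends to $2$ because $\phi_M\sim\gamma M^2/8$.
\end{proof}

\begin{rem}
For a small counterexample to the printed constant $\frac12$, take $n=1$, $\BB=\RR$, $\Theta=\sigma=\eta=1$, $\gamma=\Theta^4/(4+\Theta^2)=\frac15$ and $M=10$. The label is $14$ and $f^{10}=7$, so the optimality gap is $6.5$. The bound printed in \citet{lu2020} is $490/121<4.05$.
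\end{rem}

\subsection{Necessity of Convexity}

The loss $\ell(y,t)=\cos t$ is $1$-smooth. With $n=1$, $\BB=\RR$ and $f^0=0$, all residuals vanish and AGBM never moves. The optimality gap then equals $2$ for every $M$.

\subsection{Larger Momentum Parameters}

We gave $\|e^m\|^2$ unit weight for simplicity. With a weight $\lambda\ge0$, inequality \eqref{eq:three} is multiplied by $\lambda$, and the bracket in \eqref{eq:square} becomes
\[
\Big(1+\lambda+\frac{\Theta^2}{\gamma}\Big)\|r\|^2-2(1+\lambda)\ip{r}{c}+\lambda\Theta^2\|c\|^2 .
\]
Let $q=\sqrt{1-\Theta^2}$ and suppose that $\gamma\le(1-q)^2$. If $q>0$, take $\lambda=1/q$, the weight used by \citet{thomsen2025} for unaccelerated error feedback. The bracket is then at least $\frac{1+q}{q(1-q)}\|r-(1-q)c\|^2\geq 0$. If $q=0$, all fits are exact, so $c=r$ and the bracket equals $(1/\gamma-1)\|r\|^2\ge0$. Theorem~\ref{thm:main} therefore holds for all
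\[
\gamma\le\big(1-\sqrt{1-\Theta^2}\big)^2 .
\]
For strong learners ($\Theta=1$) this allows $\gamma=1$, and with $\eta=1/\sigma$ it recovers the classical bound $2\sigma\|f^0-f^*\|^2/(M+1)^2$ for accelerated gradient descent.

\section{Conclusion}

The accelerated rate of AGBM follows from the textbook potential for Nesterov's method with one extra term, the squared outstanding fitting error. The two fits in an iteration together pay for that iteration's only cross term, so errors never have to be summed over the run. The resulting constant is optimal. We have not addressed whether $\gamma$ must be as small as order $\Theta^4$ when the learners are very weak.

\begin{thebibliography}{99}

\bibitem[Berg Thomsen et~al.(2025)]{thomsen2025}
D.~Berg Thomsen, A.~Taylor, and A.~Dieuleveut.
Tight analyses of first-order methods with error feedback.
arXiv:2506.05271, 2025.

\bibitem[Biau et~al.(2019)]{biau2019}
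G.~Biau, B.~Cadre, and L.~Rouvi\`ere.
Accelerated gradient boosting.
\emph{Machine Learning}, 108(6):971--992, 2019.

\bibitem[Drori and Teboulle(2014)]{drori2014}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel approach.
\emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem[Friedman(2001)]{friedman2001}
J.~H. Friedman.
Greedy function approximation: a gradient boosting machine.
\emph{Annals of Statistics}, 29(5):1189--1232, 2001.

\bibitem[Gao et~al.(2025)]{gao2025}
Y.~Gao, A.~Rodomanov, J.~Rack, and S.~U. Stich.
Accelerated distributed optimization with compression and error feedback.
arXiv:2503.08427, 2025.

\bibitem[Karimireddy et~al.(2019)]{karimireddy2019}
S.~P. Karimireddy, Q.~Rebjock, S.~U. Stich, and M.~Jaggi.
Error feedback fixes SignSGD and other gradient compression schemes.
In \emph{ICML}, 2019.

\bibitem[Lu et~al.(2020)]{lu2020}
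H.~Lu, S.~P. Karimireddy, N.~Ponomareva, and V.~Mirrokni.
Accelerating gradient boosting machines.
In \emph{AISTATS}, PMLR 108:516--526, 2020. arXiv:1903.08708.

\bibitem[Lu and Mazumder(2020)]{lumazumder2020}
H.~Lu and R.~Mazumder.
Randomized gradient boosting machine.
\emph{SIAM Journal on Optimization}, 30(4):2780--2808, 2020.

\bibitem[Nesterov(1983)]{nesterov1983}
Y.~Nesterov.
A method of solving a convex programming problem with convergence rate $O(1/k^2)$.
\emph{Soviet Mathematics Doklady}, 27:372--376, 1983.

\bibitem[Qian et~al.(2020)]{qian2020}
X.~Qian, P.~Richt\'arik, and T.~Zhang.
Error compensated distributed SGD can be accelerated.
arXiv:2010.00091, 2020.

\bibitem[Seide et~al.(2014)]{seide2014}
F.~Seide, H.~Fu, J.~Droppo, G.~Li, and D.~Yu.
1-bit stochastic gradient descent and its application to data-parallel distributed training of speech DNNs.
In \emph{Interspeech}, 2014.

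\bibitem[Stich et~al.(2018)]{stich2018}
S.~U. Stich, J.-B. Cordonnier, and M.~Jaggi.
Sparsified SGD with memory.
In \emph{NeurIPS}, 2018.

\bibitem[Tseng(2008)]{tseng2008}
P.~Tseng.
On accelerated proximal gradient methods for convex-concave optimization.
Manuscript, 2008.

\bibitem[Wilson et~al.(2016)]{wilson2016}
A.~C. Wilson, B.~Recht, and M.~I. Jordan.
A Lyapunov analysis of momentum methods in optimization.
arXiv:1611.02635, 2016.

\bibitem[Zozoulenko et~al.(2026)]{zozoulenko2026}
N.~Zozoulenko, D.~Falkowski, T.~Cass, and L.~Gonon.
Gradient regularized Newton boosting trees with global convergence.
arXiv:2605.00581, 2026.

\end{thebibliography}
\end{document}
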